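# Guarded Chains: Off-Policy Learning with Small Bias for General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal-difference (TD) learning is stable, and its error is a modest multiple of the best available approximation error. Off-policy, chaining value functions restores the first property but not the second: errors can grow exponentially along the chain.

We show how to obtain both properties in every Markov decision process (MDP), for every convex function class whose members and squared differences can be learned by online regression. Each link of the chain learns a *guard*, a function with values in $[0,1]$ and mean at most $\delta$ under the data. The guard weights the TD update. It is also the probability with which the target's action is replaced by the behaviour's. A chain of length $K$ estimates the values of this guarded policy to within $O(K^{3/2}/\sqrt\delta)$ times their approximation and regression errors. The guarantee needs no Bellman completeness, coverage, density-ratio model or knowledge of the behaviour policy, and it uses only one-step transitions. The dependence on $\delta$ is optimal up to logarithms.

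As consequences, a covered policy can be evaluated from polynomially many transitions and, if the behaviour is known, every covered policy can be matched in return. Only the values of the policies that the algorithm constructs need to be approximable. With linear features both algorithms run in polynomial time.

---

An off-policy predictor should be stable, and it should be accurate whenever its function class can represent the values it is asked for. On-policy linear TD meets both demands (Tsitsiklis and Van Roy 1997). Off-policy TD meets neither. Its iterates can diverge (Baird 1995), and its fixed point can be arbitrarily bad even when the features are nearly perfect (Kolter 2011).

Schmitt, Shawe-Taylor and van Hasselt (2022) posed these two demands and met the first by *chaining*. Each value function bootstraps from the previous one, so every link solves an ordinary regression problem. They measure bias against the off-policy TD fixed point. Against the true values, each link can multiply the error it inherits, because it is trained on one distribution and queried on another.

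The second demand cannot be met as stated. Even if the target's values are exactly representable and the data cover the target, evaluation can require exponentially many trajectories in the horizon (Jia et al. 2024). Most positive results therefore assume that the class is closed under Bellman backups, or that a density ratio can be learned.

In this paper we show that it suffices to let the learner change the target policy slightly. Before fitting any values, the learner passes once along the chain and finds weights under which no link amplifies errors. Where a weight becomes large, it hands control back to the behaviour policy, and this keeps all weights bounded. We prove that the modified policy can always be found by online regression, and that its values are then learned with an error bound of the on-policy kind. We also prove that no learner achieves a substantially better exchange between the size of the modification and the error.

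## 1 Background

**Setting.** We consider an MDP with finitely many states and actions; their numbers do not enter our sample bounds. Write $x=(s,a)$ and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. For a distribution $\nu$, write $\nu(f)$ for the mean of $f$. Fix a discount $\gamma\in(0,1]$ and a horizon $K$.

The first pair $X_0$ has law $\nu_0$. If a Markov behaviour policy $\mu$ acts from then on, $X_t$ has law $\nu_t$. A *time-$t$ transition* is a tuple $(X,R,X')$, with $X'=(S',A')$, distributed as $(X_t,R_{t+1},X_{t+1})$ under $\mu$. The data are independent transitions. If $\nu_0$ is stationary, they all have the same law. If $\mu$ is known, $A'$ can be resampled and need not be recorded.

A policy $\pi=(\pi_1,\dots,\pi_{K-1})$ has action values
$$q^\pi_K=0,\qquad q_t^\pi(x)=\mathrm E\big[R+\gamma\, q^\pi_{t+1}(S',\pi_{t+1})\mid X=x\big],$$
and return $J(\pi)=\nu_0(q_0^\pi)$. We scale rewards so that $|R|\le1$ and $|q_t^\pi|\le 1$ for all policies. Episodic problems have $\gamma=1$ and a dummy first pair. Discounted problems are covered by taking $K$ of order $(1-\gamma)^{-1}\log(1/\epsilon)$ for accuracy $\epsilon$.

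**Function approximation.** Let $\mathcal F$ be a compact convex class of functions of $x$ with values in $[-1,1]$. A non-convex class can be replaced by its convex hull. Define the class of *tests*
$$\mathcal G=\{(f-f')^2/4:\ f,f'\in\mathcal F\}.$$
Tests take values in $[0,1]$, and $0\in\mathcal G$.

We access these classes through online regression. In each of $n$ rounds a deterministic learner outputs a bounded function $h_i$. It then receives a label $y_i\in[-2,2]$ and a functional $\ell_i(h)=z\,h(x)+z'h(x')$ with $|z|+|z'|\le1$. It has *regret $\mathcal R$ against a class $\mathcal C$* if, on every sequence,
$$\sum_i(y_i-\ell_i(h_i))^2\le\inf_{h\in\mathcal C}\sum_i(y_i-\ell_i(h))^2+\mathcal R .$$
We use a *value learner*, with outputs in $\mathcal F$ and regret $\mathcal R$ against $\mathcal F$. We also use a *test learner*, with regret $\mathcal R$ against $\mathcal G\cup\{-1\}$. Standard algorithms give the following (see the appendix).

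| Class $\mathcal F$ | Learner | $\mathcal R$ |
|---|---|---|
| Linear in $d$ features | Online Newton step | $O(d^2\log n)$ |
| Linear in any dimension | Projected gradient descent | $O(\sqrt n)$ |
| Convex hull of any $N\ge 2$ functions | Exponentiated gradient | $O(\sqrt{n\log N})$ |

**Earlier work.** Gradient TD (Sutton et al. 2009), fixed-horizon TD (De Asis et al. 2020) and chained TD are stable, but their bias is not controlled by a polynomial multiple of the approximation error. Amortila, Jiang and Szepesvári (2023) study the unavoidable approximation factors for a fixed linear problem. Fitted value iteration is accurate under coverage and Bellman completeness (Munos and Szepesvári 2008; Chen and Jiang 2019). Xie and Jiang (2021) replace completeness by a stronger form of coverage.

Reweighting is another remedy. Emphatic TD uses products of importance ratios, whose variance can be infinite (Sutton, Mahmood and White 2016). Hallak and Mannor (2017) and van der Laan and Kallus (2025, 2026) use occupancy ratios, which must themselves be estimated. Kolter (2011) observed that, for linear features, the weights only have to make the backup non-expansive on the features. Our tests express that condition for general classes.

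The closest results assume that the values of many policies are linear, and use complete trajectories. Building on the state skipping of Weisz, György and Szepesvári (2023), Tkachuk, Weisz and Szepesvári (2024) obtain a near-optimal policy when all policies have linear values and all are covered. They leave computational efficiency open. Tkachuk, Szepesvári and Tan (2025) treat evaluation under the same assumptions with a known behaviour policy. *Safe to Switch* (2026) needs coverage only of the target, and linear values only for a family of replacement policies. The idea of falling back on the behaviour comes from this line of work and from Laroche, Trichelair and Tachet des Combes (2019). Recursively clipped occupancies appear in Huang, Chen and Jiang (2023).

## 2 Guarding a Chain of Predictors

The $k$-step expedition of Schmitt et al. returns to the behaviour policy at a fixed time. We let the learner decide where to return, and only for one step at a time.

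**Definition 1.** A *guard* is a function $u_t$ from state-action pairs to $[0,1]$. In state $s$, the *guarded policy* $\tilde\pi_t$ draws $A\sim\pi_t(\cdot|s)$. With probability $u_t(s,A)$ it vetoes this action and draws one from $\mu(\cdot|s)$ instead. Thus
$$f(s,\tilde\pi_t)=\sum_a\pi_t(a|s)\big[(1-u_t(s,a))f(s,a)+u_t(s,a)f(s,\mu)\big].\tag{1}$$

A veto can be simulated without knowing $\mu$, by using the logged next action. Algorithm 1 learns the guards forwards in time and the values backwards.

> **Algorithm 1: Guarded chained TD**
>
> **Input:** target $\pi$, chain length $K$, rounds per link $n$, budget $\delta\in(0,1]$.
>
> Set $\alpha=1/(4K)$, $\iota=\delta/(6K)$ and $u_0=0$. Throughout, $w_t=\max\{u_t,\iota\}$.
>
> **Forward pass.** For $t=0,\dots,K-2$, start a new test learner. For $i=1,\dots,n$:
>
> 1. Receive $h_i$ from the learner and put $v_i=\mathbf 1\{h_i>0\}$.
> 2. Take a fresh time-$t$ transition $(X,R,X')$. Draw $Y=(S',A)$ with $A\sim\pi_{t+1}(\cdot|S')$.
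> 3. Put $Z=X'$ if $v_i(Y)=1$, and $Z=Y$ otherwise.
> 4. Define $a_i(h)=w_t(X)h(Z)$ and $b_i(h)=v_i(X')h(X')$. Give the learner the label $1$ and the functional $\alpha(a_i-b_i)$.
>
> After the $n$ rounds, set $u_{t+1}=\frac1n\sum_iv_i$.
>
> **Backward pass.** Set $\hat q_K=0$. For $t=K-1,\dots,0$, start a new value learner. In each of $n$ rounds:
>
> 5. Take a fresh time-$t$ transition. If $t<K-1$, draw $Y$ as above, and put $Z=X'$ with probability $u_{t+1}(Y)$ and $Z=Y$ otherwise.
> 6. Give the learner the loss $f\mapsto w_t(X)\big(R+\gamma\hat q_{t+1}(Z)-f(X)\big)^2$.
>
> After the $n$ rounds, let $\hat q_t$ be the average of the learner's outputs.
>
> **Return** the guards $u_t$ and the estimates $\hat q_t$.

The loss in step 6 has the permitted form, with label and functional both scaled by $\sqrt{w_t(X)}$. With features $\phi$ and projected gradient descent, the step is
$$\theta\leftarrow\operatorname{Proj}\Big[\theta+\eta\,w_t(X)\big(R+\gamma\hat q_{t+1}(Z)-\phi(X)^\top\theta\big)\phi(X)\Big].$$
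This is sequential chained TD for action values, with a weight in $[0,1]$.

In the forward pass the test learner searches for a squared error that link $t$ would query more heavily than link $t+1$ trains on it. The algorithm answers by giving full training weight to the region where $h_i$ is positive, and by vetoing the target's actions there. We will see that this answer defeats $h_i$ on every single sample. The constant test $-1$ stops the total weight from growing.

## 3 Analysis

Let $\tilde q_t=q_t^{\tilde\pi}$ be the values of the guarded policy returned by Algorithm 1. Let $\tilde\nu_t$ be the law of a state drawn from $\nu_t$ and an action drawn from $\tilde\pi_t$, with $\tilde\nu_0=\nu_0$. We measure errors by
$$\|f\|_t^2=\max\{\nu_t(f^2),\ \tilde\nu_t(f^2)\}.$$
Both terms use the behaviour's state distribution. If importance ratios are bounded, $\pi_t\le\rho\mu$, this norm is within a factor $\sqrt{1+\rho}$ of the $L_2(\nu_t)$ norm. Define the approximation errors
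$$\varepsilon_2=\max_{t<K}\min_{f\in\mathcal F}\|f-\tilde q_t\|_t,\qquad \varepsilon_\infty=\max_{t<K}\min_{f\in\mathcal F}\|f-\tilde q_t\|_\infty ,$$
where the supremum norm is over all actions and the states that $\nu_t$ visits.

**Theorem 1.** *For every MDP, behaviour $\mu$ and target $\pi$, Algorithm 1 with $n\ge108K^2\mathcal R/\delta$ has the following properties.*

*(i) The guards are small: $\mathbb E\,\nu_t(u_t)\le\delta$ for every $t$.*

*(ii) There is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le\mathcal R/n$ such that*
$$\Delta:=\max_{t<K}\|\hat q_t-\tilde q_t\|_t\ \le\ K^{3/2}\Big(11\min\Big\{\varepsilon_\infty,\frac{\varepsilon_2}{\sqrt\delta}\Big\}+\frac{75\,\zeta}{\sqrt\delta}\Big).$$

Here $\mathbb E$ is over the data and the algorithm's randomness. If $\pi_t\le\rho\mu$, part (i) says that a state drawn from the data sees a veto with probability at most $\rho\delta$. The quantity $\sqrt{\mathcal R/n}$ is the error that the learners guarantee in supervised regression. Under uniform approximation, the factor multiplying the bias does not depend on $\delta$.

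The proof has three steps:

1. Section 3.1 turns the regret bound into a multiplicative comparison between two sums.
2. Section 3.2 uses it to show that each backup is nearly non-expansive on $\mathcal F$ under the learned weights.
3. Section 3.3 shows that errors then add along the chain.

Sections 3.4 and 3.5 give the consequences for evaluation and control.

### 3.1 Viewing Regret as a Comparison Inequality

Call a functional *elementary* if it has the form $h\mapsto z\,h(x)$ with $z\in[0,1]$. Put $\kappa=(2+\alpha)/(2-\alpha)$ and $\lambda=e^{1/K}$. Since $\kappa\le1+1/(3K)$, we have $\kappa^2\le2$ and $\kappa^3\le\lambda$.

**Proposition 1.** *Let $a_i,b_i$, $i\le n$, be random elementary functionals. Run a test learner with labels $1$ and functionals $\alpha(a_i-b_i)$. Suppose that its outputs satisfy $\mathbb E[a_i(h_i)-b_i(h_i)]\le0$ for all $i$. Then there is $V\ge0$ with $\mathbb EV\le\mathcal R$ such that*
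$$\sum_ia_i(g)\le\kappa\sum_ib_i(g)+3KV\quad\text{for all }g\in\mathcal G,$$
$$\sum_ib_i(1)\le\kappa\sum_ia_i(1)+3KV .$$

*Proof.* Let $\Gamma_i(h)=1-\big(1-\alpha(a_i-b_i)(h)\big)^2$ and $V=\mathcal R+\sum_i\Gamma_i(h_i)$. The regret bound says that
$$\sum_i\Gamma_i(h)\le V\qquad\text{for all }h\in\mathcal G\cup\{-1\}.$$
Taking $h=0$ gives $V\ge0$. Since $\Gamma_i(h)\le2\alpha(a_i-b_i)(h)$, the hypothesis gives $\mathbb EV\le\mathcal R$.

For numbers $a,b\in[0,1]$ we have $(a-b)^2\le a+b$. Therefore
$$1-(1-\alpha(a-b))^2\ \ge\ 2\alpha(a-b)-\alpha^2(a+b)\ =\ \alpha(2-\alpha)(a-\kappa b).$$
For $h=g$, apply this with $(a,b)=(a_i(g),b_i(g))$. For $h=-1$, apply it with $(a,b)=(b_i(1),a_i(1))$. Sum over $i$ and use $\alpha(2-\alpha)\ge1/(3K)$. ∎

### 3.2 Stability

With the guards held fixed, let $\mathrm E_t$ denote expectation over a fresh time-$t$ transition and a guarded next pair $Z$, drawn as in step 5. Then $Z$ has law $\tilde\nu_{t+1}$.

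**Proposition 2.** *For each $t\le K-2$ there is $\sigma_t\ge0$ with $\mathbb E\sigma_t\le18K\mathcal R/n$ such that*
$$\mathrm E_t[w_t(X)g(Z)]\le\lambda\,\nu_{t+1}(w_{t+1}g)+\sigma_t\quad\text{for all }g\in\mathcal G,\tag{2}$$
$$\nu_{t+1}(u_{t+1})\le\lambda\,\nu_t(w_t)+\sigma_t.\tag{3}$$

*Proof.* Condition on the earlier links, so that $w_t$ is fixed. We first claim that in every round
$$a_i(h_i)\le b_i(h_i).\tag{4}$$
Indeed, $b_i(h_i)=\max\{h_i(X'),0\}$. If there is no veto, then $h_i(Y)\le0$, so $a_i(h_i)=w_t(X)h_i(Y)\le0$. If there is a veto, then $a_i(h_i)=w_t(X)h_i(X')\le\max\{h_i(X'),0\}$, because $0\le w_t\le1$. Hence Proposition 1 applies to the pair $(a_i,b_i)$.

Next we pass from samples to expectations. For the analysis only, draw in each round an independent second copy of $(X,X',Y)$. Form $a_i'$ and $b_i'$ from this copy as in steps 3 and 4, with the same $v_i$.

Run a separate test learner on the pair $(a_i',a_i)$. Its $i$-th output and $v_i$ are both determined by the samples of earlier rounds. Given those samples, $a_i'$ and $a_i$ have the same law. So the hypothesis of Proposition 1 holds with equality. The same is true of the pair $(b_i,b_i')$.

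Let $V_1,V_2,V_3$ be the variables supplied by Proposition 1 for the three pairs, and let $W=6K(V_1+V_2+V_3)$. Chaining the three comparisons in each direction gives
$$\sum_ia_i'(g)\le\lambda\sum_ib_i'(g)+W\quad(g\in\mathcal G),\qquad\sum_ib_i'(1)\le\lambda\sum_ia_i'(1)+W .$$

Now fix the real samples, divide by $n$, and average over the second copies. Formula (1) is affine in the guard, and $u_{t+1}$ is the average of the $v_i$. So for any function $h$, the mean of $\frac1n\sum_ia_i'(h)$ is $\mathrm E_t[w_t(X)h(Z)]$. Since $X'$ has law $\nu_{t+1}$, the mean of $\frac1n\sum_ib_i'(h)$ is $\nu_{t+1}(u_{t+1}h)$.

Let $\sigma_t$ be the mean of $W/n$ given the real samples. Then $\mathbb E\sigma_t\le18K\mathcal R/n$ and (3) holds. Inequality (2) follows from $u_{t+1}\le w_{t+1}$ and $g\ge0$. ∎

Answering each test with a response that defeats it is the method of Blackwell (1956). Deriving uniform deviation bounds from regret follows Rakhlin and Sridharan (2017). The new ingredient is (4): using one function as both weight and veto provides such a response without any knowledge of the MDP. The weights need not resemble a true density ratio.

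Put $\sigma_{K-1}=0$ and $\sigma=\sum_t\sigma_t$, so that $\mathbb E\sigma\le18K^2\mathcal R/n$. We have $w_0=\iota$ and $w_{t+1}\le\iota+u_{t+1}$. Iterating (3) therefore gives
$$\nu_t(u_t)\le\nu_t(w_t)\le\lambda^K(K\iota+\sigma)\le\delta/2+3\sigma.\tag{5}$$
Taking expectations and using $n\ge108K^2\mathcal R/\delta$ proves Theorem 1(i).

### 3.3 Bias

Write $\|f\|_{w_t}^2=\nu_t(w_tf^2)$. Let $T_tf(x)=\mathrm E[R+\gamma f(S',\tilde\pi_{t+1})\mid X=x]$, so that $\tilde q_t=T_t\tilde q_{t+1}$. The next result compares the chain with an arbitrary sequence in $\mathcal F$, which may depend on the data.

**Proposition 3.** *There is $\zeta\ge0$ with $\mathbb E\zeta^2\le\mathcal R/n$ and $\sqrt\sigma\le5K\zeta$ such that the following holds. Let $f_0,\dots,f_{K-1}\in\mathcal F$ be arbitrary, let $f_K=0$, and put $\beta_t=\|T_tf_{t+1}-f_t\|_{w_t}$. Then*
$$\max_{t<K}\|\hat q_t-f_t\|_t\le5\sqrt{K/\delta}\,\Big(\sum_t\beta_t+10K\zeta\Big).$$

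*Proof.* Condition on everything that precedes link $t$ of the backward pass. Up to a constant, the expected loss in step 6 is $L(f)=\|f-T_t\hat q_{t+1}\|_{w_t}^2$. Let $f^*$ minimise $L$ over $\mathcal F$, and put $\xi_t=L(\hat q_t)-L(f^*)\ge0$. Each output of the learner is independent of that round's sample. The regret bound and Jensen's inequality therefore give $\mathbb E\xi_t\le\mathcal R/n$.

Since $\mathcal F$ is convex, $\|f-f^*\|_{w_t}^2\le L(f)-L(f^*)$ for every $f\in\mathcal F$. Applying this to $\hat q_t$ and to $f_t$ gives
$$D_t:=\|\hat q_t-f_t\|_{w_t}\le\sqrt{\xi_t}+\|f_t-T_t\hat q_{t+1}\|_{w_t}.$$

Let $G_{t+1}^2=\mathrm E_t[w_t(X)(\hat q_{t+1}-f_{t+1})^2(Z)]$, with $D_K=G_K=0$. By Jensen's inequality, $\|T_t\hat q_{t+1}-T_tf_{t+1}\|_{w_t}\le G_{t+1}$. Also, $(\hat q_{t+1}-f_{t+1})^2/4$ is a test, and (2) holds for all tests at once. With $s_t=\beta_t+\sqrt{\xi_t}$ we obtain
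$$D_t\le s_t+G_{t+1},\qquad G_{t+1}^2\le\lambda D_{t+1}^2+4\sigma_t .$$

For nonnegative numbers, $(x+y)^2+z^2\le\big(x+\sqrt{y^2+z^2}\big)^2$. Backward induction on $t$ then gives
$$s_t+G_{t+1}\le\lambda^{(K-t)/2}\Big(\sum_{j\ge t}s_j+2\Big(\sum_{j\ge t}\sigma_j\Big)^{1/2}\Big).$$

Define $\zeta$ by $10K\zeta=\sum_t\sqrt{\xi_t}+2\sqrt\sigma$. Then $\sqrt\sigma\le5K\zeta$. Minkowski's inequality and $1+2\sqrt{18}<10$ give $\mathbb E\zeta^2\le\mathcal R/n$. Since $\lambda^{K/2}<2$, every $D_t$ and $G_t$ is at most $2(\sum_j\beta_j+10K\zeta)$.

Finally, all weights are at least $\iota$. Hence $\nu_t((\hat q_t-f_t)^2)\le D_t^2/\iota$ and, for $t\ge1$, $\tilde\nu_t((\hat q_t-f_t)^2)\le G_t^2/\iota$. The claim follows from $2/\sqrt\iota\le5\sqrt{K/\delta}$. ∎

*Proof of Theorem 1(ii).* First choose $f_t$ with $\|f_t-\tilde q_t\|_t\le\varepsilon_2$. We have
$$T_tf_{t+1}-f_t=(T_tf_{t+1}-T_t\tilde q_{t+1})-(f_t-\tilde q_t).$$
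Jensen's inequality and $w_t\le1$ give $\beta_t\le2\varepsilon_2$. Proposition 3 and the triangle inequality yield
$$\Delta\le K^{3/2}(11\varepsilon_2+50\zeta)/\sqrt\delta.$$

Next choose $f_t$ with $\|f_t-\tilde q_t\|_\infty\le\varepsilon_\infty$. If $K\varepsilon_\infty\ge1/4$, the bound with $\varepsilon_\infty$ holds because $\Delta\le2$. Otherwise, $\beta_t\le2\varepsilon_\infty\sqrt{\nu_t(w_t)}$, and (5) gives
$$\sum_t\beta_t\le2K\varepsilon_\infty\big(\sqrt{\delta/2}+\sqrt{3\sigma}\big)\le\sqrt{2\delta}\,K\varepsilon_\infty+5K\zeta .$$
Proposition 3 now yields $\Delta\le K^{3/2}(9\varepsilon_\infty+75\zeta/\sqrt\delta)$. ∎

### 3.4 Evaluating the Target Policy

Coverage is needed only to relate the guarded policy to the target. Let $d_t^\pi$ be the law of $X_t$ under $\pi$, starting from $X_0\sim\nu_0$.

**Definition 2.** A policy $\pi$ is *$C$-covered* if $d_t^\pi\le C\nu_t$ for all $t<K$.

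Telescoping the Bellman equations gives, for any policy $\pi^*$,
$$q_0^{\pi^*}(x)-\tilde q_0(x)=\sum_{t=1}^{K-1}\gamma^t\,\mathrm E^{\pi^*}\big[\tilde q_t(S_t,\pi_t^*)-\tilde q_t(S_t,\tilde\pi_t)\mid X_0=x\big].\tag{6}$$

**Proposition 4.** *If $\pi$ is $C$-covered, then under the conditions of Theorem 1,*
$$\mathbb E\,\nu_0(|\hat q_0-q_0^\pi|)\le2CK\delta+\mathbb E\Delta .$$

*Proof.* Take $\pi^*=\pi$ in (6). By (1), the difference inside the expectation is at most $2u_t(S_t,\pi_t)$ in absolute value. Hence
$$\nu_0(|q_0^\pi-\tilde q_0|)\le2\sum_td_t^\pi(u_t)\le2C\sum_t\nu_t(u_t).$$
Now use Theorem 1(i) and $\nu_0(|\hat q_0-\tilde q_0|)\le\Delta$. ∎

Suppose that the values of the returned guarded policy lie in $\mathcal F$, and take $\delta=\epsilon/(4CK)$. The expected error is then at most $\epsilon$ once $n$ exceeds a constant multiple of $CK^4\mathcal R/\epsilon^3$. For $d$ linear features this is $\tilde O(CK^5d^2/\epsilon^3)$ transitions in total. For the convex hull of $N$ arbitrary functions it is polynomial in $C$, $K$, $\log N$ and $1/\epsilon$. The behaviour policy may be unknown.

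This also explains why the approximation errors in Theorem 1 refer to the guarded policy. If they could be replaced by those of the target, Proposition 4 would contradict the exponential lower bound of Jia et al. (2024).

### 3.5 Control

We now assume that $\mu$ is known, and combine Algorithm 1 with exponential weights at each state (Even-Dar, Kakade and Mansour 2009). For $j=1,\dots,M$, run Algorithm 1 on fresh data with the target
$$\pi_t^j(a|s)\ \propto\ \mu(a|s)\exp\Big(M^{-1/2}\sum_{i<j}y_t^i(s,a)\Big).$$
Let $u^j$, $\hat q^j$, $\tilde\pi^j$, $\tilde q^j$ and $\Delta_j$ belong to this run, and define
$$y_t^j(s,a)=(1-u_t^j(s,a))\,\hat q_t^j(s,a)+u_t^j(s,a)\,\hat q_t^j(s,\mu).$$
This is the estimated value of proposing $a$, allowing for a veto. The output $\hat\pi$ is $\tilde\pi^j$ for a uniformly random $j$.

**Proposition 5.** *Under the conditions of Theorem 1, every $C$-covered policy $\pi^*$ satisfies*
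$$J(\pi^*)-\mathbb EJ(\hat\pi)\le K\Big(\frac{1+\log C}{\sqrt M}+2C\delta+\frac{2\sqrt C}{M}\sum_j\mathbb E\Delta_j\Big).$$

*Proof.* Fix $t\ge1$, and let $\mathrm E^*$ average over the state at time $t$ under $\pi^*$. Following this state by an action from $\pi_t^*$ gives a law at most $C\nu_t$. Following it by an action from $\tilde\pi_t^j$ gives a law at most $C\tilde\nu_t^j$. By the Cauchy–Schwarz inequality,
$$\mathrm E^*[\tilde q_t^j(s,\pi_t^*)-\tilde q_t^j(s,\tilde\pi_t^j)]\le\mathrm E^*[\hat q_t^j(s,\pi_t^*)-\hat q_t^j(s,\tilde\pi_t^j)]+2\sqrt C\,\Delta_j .$$

By (1), $\hat q_t^j(s,\tilde\pi_t^j)=y_t^j(s,\pi_t^j)$. Also $\hat q_t^j(s,\pi_t^*)\le y_t^j(s,\pi_t^*)+2u_t^j(s,\pi_t^*)$. By coverage and Theorem 1(i), the last term has expectation at most $2C\delta$.

Put $\eta=M^{-1/2}$ and consider $\log\sum_a\mu(a|s)\exp\big(\eta\sum_jy_t^j(s,a)\big)$. Jensen's inequality bounds it below by
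$$\eta\sum_jy_t^j(s,\pi_t^*)-\mathrm{KL}\big(\pi_t^*(\cdot|s)\,\|\,\mu(\cdot|s)\big).$$
Since $|y_t^j|\le1$, telescoping and Hoeffding's lemma bound it above by $\eta\sum_jy_t^j(s,\pi_t^j)+M\eta^2/2$. By the chain rule, the divergence has $\mathrm E^*$-mean at most $\mathrm{KL}(d_t^{\pi^*}\|\nu_t)\le\log C$. Hence
$$\frac1M\sum_j\mathrm E^*[y_t^j(s,\pi_t^*)-y_t^j(s,\pi_t^j)]\le\frac{1+\log C}{\sqrt M}.$$
Insert these bounds into (6) and average over $X_0$, $j$ and the data. ∎

Each $\Delta_j$ is bounded by Theorem 1, so only the values of the $M$ constructed policies have to be approximable.

In particular, suppose that all policies have linear values, with features and weights of norm at most one. Take $\delta\asymp\epsilon/(CK)$ and $M\asymp K^2(1+\log C)^2/\epsilon^2$. Then $\tilde O(C^2K^9d^2/\epsilon^5)$ transitions suffice to come within $\epsilon$ of every $C$-covered policy. The running time is polynomial in these quantities and the number of actions.

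Compared with Tkachuk, Weisz and Szepesvári (2024), this needs no trajectories, needs coverage of one policy only, and is computationally efficient. In exchange, it uses $\mu$ and has a worse exponent of $1/\epsilon$. It does not conflict with the lower bound for transition data of Foster et al. (2022). Their data are not the time-$t$ marginals of a behaviour policy for every $t$, which is the property that Proposition 2 uses.

## 4 A Diagnostic Markov Decision Process

We now show that the factor $1/\sqrt\delta$ is needed for both the mean-square approximation error and the sampling error. The learner may modify the target in any way it likes.

**Proposition 6.** *There is a constant $c>0$ with the following property. Let $0<\delta\le1/64$, $K=1+\lfloor\log_2(1/(32\delta))\rfloor$, $\varepsilon\ge0$ and $n\ge1$. Consider problems with two actions, uniform $\mu$, deterministic $\pi$, $\gamma=1$ and three features.*

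*Suppose that a learner receives $2n$ transitions for each $t<K$ and returns a policy $\tilde\pi$ and an estimate $\hat q_0$. Suppose that, on every such problem and for every $t$, the total variation distance between $\tilde\pi_t$ and $\pi_t$ at a state drawn from $\nu_t$ has expectation at most $\delta$.*

*Then there is such a problem in which $\varepsilon_2\le\varepsilon$ for every possible $\tilde\pi$, and*
$$\mathbb E\|\hat q_0-q_0^{\tilde\pi}\|_0\ge c\min\Big\{1,\frac{\varepsilon+n^{-1/2}}{\sqrt\delta}\Big\}.$$

*Proof.* Let $m=K-1$, so that $1/(64\delta)\le2^m\le1/(32\delta)$. The states are a *track* $c_0,\dots,c_{m-1}$, a *side road* of $m$ states, a *pool* of $2N$ states, and an absorbing sink. The pool is split uniformly at random into two halves. The actions are *go* and *stop*, and $\pi$ always chooses *go*.

- On the track, *stop* leads to the sink and *go* advances. From $c_{m-1}$, *go* leads to a uniform state in the first half of the pool.
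- On the side road both actions advance. Its last state leads to a uniform state in the second half.
- A pool state pays a Bernoulli reward, with mean $\theta_1$ in the first half and $\theta_2$ in the second, and leads to the sink. All other rewards are zero.

The process starts at $c_0$ with probability $1/2$, at the head of the side road with probability $2^{-m-1}$, and otherwise in the sink. The first action is uniform. At time $m$, each half of the pool has probability $2^{-m-1}$ under $\mu$.

The features are the indicators of "track and *go*", "side road" and "pool", with coefficients in $[0,1]$. For every policy they represent $q_t$ exactly on the states visited at time $t<m$. Therefore
$$\varepsilon_2\le2^{-m/2}\,|\theta_1-\theta_2|/2.$$

Let $P=\prod_{t=1}^{m-1}\tilde\pi_t(\textit{go}\,|c_t)$, so that $q_0^{\tilde\pi}(c_0,\textit{go})=P\theta_1$. State $c_t$ has probability $2^{-t-1}$, so
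$$\mathbb E(1-P)\le\sum_{t=1}^{m-1}2^{t+1}\delta\le1/16.$$
Thus $P\ge1/2$ with probability at least $7/8$.

Let $\theta_1=\frac12\pm\eta$ with a uniformly random sign and $\eta\le1/4$. Suppose that the laws of the data under the two signs are within total variation $1/2$. Then guessing the sign from $\hat q_0(c_0,\textit{go})-P/2$ fails with probability at least $1/4$. So with probability at least $1/8$, the error at $(c_0,\textit{go})$ is at least $\eta/2$. This pair has $\nu_0$-mass $1/4$. Hence the expected error norm is at least $\eta/32$ for some sign and some split. We apply this in two ways.

*Sampling error.* Take $\theta_2=\theta_1$, so that $\varepsilon_2=0$. The two laws differ only in the rewards from the pool, and their Kullback–Leibler divergence is at most $2n\cdot2^{-m}\cdot16\eta^2$. By Pinsker's inequality we may take $\eta=\min\{\frac14,\frac18\sqrt{2^m/n}\}$.

*Approximation error.* Take $\theta_2=1-\theta_1$ and $\eta=\min\{\frac14,2^{m/2}\varepsilon\}$, so that $\varepsilon_2\le\varepsilon$. The data contain at most $4n$ pool states. Averaged over the split, their names tend in total variation, as $N\to\infty$, to independent uniform draws that are independent of the rest of the data. With the names removed, the data have the same law under both signs, because every pool reward is a fair coin. So the two laws are within total variation $1/2$ for large $N$.

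Taking the larger of the two values of $\eta$ proves the claim. ∎

On these problems the guarded policy of Algorithm 1 differs from $\pi_t$ by at most $\nu_t(u_t)$ in average total variation. Also $K=O(\log(1/\delta))$ and $\mathcal R=O(\log n)$. So Theorem 1 is tight in $\delta$, $\varepsilon_2$ and $n$ up to logarithmic factors.

A learner that never modifies the target satisfies the hypothesis for every $\delta$. At horizon $K$ its error is therefore at least of order $\min\{1,\,2^{K/2}(\varepsilon+n^{-1/2})\}$ on some problem. This applies in particular to an unguarded chain.

## 5 Conclusion

One bounded function per link, used both as a weight and as a veto, removes the exponential growth of errors in a chain of value functions. The analysis yields three conclusions:

- Every target policy has a guarded version whose values can be learned from one-step transitions, with error a polynomial multiple of the approximation and regression errors. This requires no assumption on the MDP.
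- A modification of size $\delta$ costs a factor $1/\sqrt\delta$ in the error, which is optimal up to logarithms. Without any modification the factor is exponential in the horizon.
- Under coverage of a single policy, off-policy evaluation and control reduce to online regression, provided that the values of the constructed policies can be approximated.

Several questions remain. We have not optimised the dependence on $K$, or on the accuracy in Propositions 4 and 5, and we report no experiments. Each guard is stored as an average of $n$ indicators, so a practical version would need to compress it. The guarded policy depends on time; a stationary guard would allow a single value function to replace the chain.

## Appendix: Details on the Online Learners

We use three published bounds. Each is attained by a deterministic algorithm and holds on every sequence of $n\ge2$ convex losses.

1. On a convex set of diameter $D$, with gradients of norm at most $G$, projected gradient descent has regret $O(GD\sqrt n)$ (Zinkevich 2003).
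2. If in addition the set lies in $\mathbb R^p$ and the losses are $a$-exp-concave, the online Newton step has regret $O((1/a+GD)\,p\log n)$ (Hazan, Agarwal and Kale 2007).
3. On the simplex with $N$ vertices, with gradient entries at most $G$ in absolute value, exponentiated gradient has regret $O(G\sqrt{n\log N})$ (Cesa-Bianchi and Lugosi 2006).

**Linear features.** Let $\mathcal F=\{\phi^\top\theta:\|\theta\|_2\le1\}$ with $\|\phi(x)\|_2\le1$. Other norm bounds reduce to this case by rescaling the rewards, and enter the sample sizes polynomially. Every test has the form
$$\big\langle\phi\phi^\top,\ (\theta-\theta')(\theta-\theta')^\top/4\big\rangle .$$
So every member of $\mathcal G\cup\{-1\}$ is linear in the $d^2+1$ features $(\phi\phi^\top,1)$, with a parameter in the unit ball. For both learners the residuals are at most $4$ in absolute value. The losses therefore have bounded gradients and are $1/32$-exp-concave. Bounds 1 and 2 give $\mathcal R=O(\sqrt n)$ and $\mathcal R=O(d^2\log n)$, with time polynomial in $d$ per round.

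**Arbitrary functions.** Let $\mathcal F$ be the convex hull of $f_1,\dots,f_N$. Since
$$(f-f')^2/4=\tfrac14f^2+\tfrac14f'^2+\tfrac12(-ff'),$$
the class $\mathcal G\cup\{-1\}$ lies in the convex hull of the $2N^2+1$ functions $\pm f_jf_k$ and $-1$. Bound 3 gives $\mathcal R=O(\sqrt{n\log N})$ for both learners, with time polynomial in $N$ per round.

An infinite class, such as a family of neural networks with bounded weights, can be replaced by a cover in the supremum norm. This adds the radius of the cover to $\varepsilon_2$ and $\varepsilon_\infty$, and the sample size depends only on the logarithm of the size of the cover.
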